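# A Short Proof of the Factor Two for the Loop Cutset Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

Becker and Geiger proved that their algorithm MGA finds a vertex feedback set, and hence a loop cutset, of at most twice the minimum weight. We give a simpler proof, for the same algorithm and arbitrary weights. The difficult step in earlier proofs compares the degree sums of two feedback sets. We obtain this comparison by cutting the graph greedily into paths: each path contributes at most 2 to the first sum, and the number of paths is less than the second sum.

## 1 Introduction

Pearl's method of conditioning [Pe86] answers a query in a Bayesian network by going through all instances of a set of variables called a loop cutset. Finding the best loop cutset is NP-hard [SC90]. Bar-Yehuda et al. [BGNR94] reduced this task to the Weighted Vertex Feedback Set (WVFS) problem. Becker and Geiger [BG94, Theorem 3] then showed that a modified greedy algorithm, MGA, approximates WVFS within a factor of 2. Bafna, Berman and Fujito [BBF99] independently reached this factor with a different algorithm.

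The analysis of MGA rests on one inequality. Write $d(S)$ for the sum of the degrees of the vertices in $S$. If all degrees are at least 2, $F$ is a minimal vertex feedback set, and $X$ is any vertex feedback set, then

$$d(F)\le 2\,d(X). \tag{1}$$

Becker and Geiger derive Eq. 1 from two lemmas about the four regions into which $F$ and $X$ divide the graph. The first lemma needs a charging procedure with several cases.

The simplest earlier proof known to us is that of Chudak, Goemans, Hochbaum and Williamson [CGHW98], which we summarize from memory. It turns Eq. 1 into a lower bound on the number of edges between $F$ and the forest $G-F$, and shrinks the trees of this forest to obtain a weighted bipartite graph. It then accounts separately for the trees that carry a cycle witnessing the minimality of $F$ and for the other trees, and bounds the number of the former by exhibiting disjoint cycles. Related counts over the trees of $G-F$ appear in [Va01, Chapter 6] and [CCFKW23, Lemma 13]. A recent route to the factor 2 by iterative rounding [CCK26] concerns other algorithms and needs a substantial extreme point theorem.

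Our proof imitates the case of vertex covers. If $X$ is a vertex cover, Eq. 1 is immediate: there are at most $d(X)$ edges, and each contributes at most 2 to $d(F)$. We show that this argument works for feedback sets once edges are replaced by suitable paths. It needs no auxiliary graph, no bound on a cut, and no packing of cycles. It never examines $G-F$, and does not even use that $G-F$ is a forest.

The paths form an ear decomposition, a notion that goes back to Whitney [Wh32]. Witness cycles, walking along them in both directions, and counting the edges of the forest $G-X$ all occur in [BG94]. The passage from degrees to weights is the standard local ratio argument [BE85, BBFR04]. What we believe to be new is growing the ears out of $X$, with the witness cycles first, so that Eq. 1 can be checked one ear at a time.

Section 2 defines the problems and verifies the reduction. Section 3 states MGA and proves the theorem. No outside result is used.

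## 2 The Loop Cutset Problem

Graphs are finite. Undirected graphs may have parallel edges and self-loops, which form cycles of length two and one; a self-loop counts twice in a degree. For a function $f$ on vertices, $f(S)$ means $\sum_{v\in S}f(v)$.

A *vertex feedback set* of an undirected graph is a set of vertices meeting every cycle. The WVFS problem asks for one of least weight. Given a set $F$ and a vertex $v\in F$, a *witness cycle* of $v$ is a cycle that meets $F$ in $v$ alone. A vertex feedback set is minimal under inclusion exactly when each of its vertices has a witness cycle.

A *loop* of a Bayesian network $D$ is a cycle of its underlying undirected graph. A *loop cutset* is a set of vertices that contains, for each loop, the tail of some arc of that loop. Equivalently, it contains a vertex of the loop that is not a sink of the loop. The weight of a vertex is the logarithm of its domain size, so the weight of a cutset is the logarithm of its number of instances.

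The reduction of [BGNR94] builds an undirected graph $D_s$. Each vertex $v$ of $D$ becomes an edge $v_{\rm in}v_{\rm out}$, and each arc $u\to v$ becomes an edge $u_{\rm out}v_{\rm in}$. The vertex $v_{\rm out}$ receives the weight of $v$, and $v_{\rm in}$ receives weight $\infty$.

**Lemma 1** *A set $S$ is a loop cutset of $D$ if and only if $S_{\rm out}=\{v_{\rm out}:v\in S\}$ is a vertex feedback set of $D_s$.*

**Proof.** A loop becomes a cycle of $D_s$ when we insert the edge $v_{\rm in}v_{\rm out}$ at each vertex $v$ with one incoming and one outgoing arc on the loop. This cycle contains $v_{\rm out}$ only if $v$ is the tail of an arc of the loop, which proves the "if" part. Conversely, the arcs represented on a cycle $C$ of $D_s$ form a nonempty closed trail in the underlying graph of $D$, so they include a loop. A loop cutset contains the tail $v$ of one of these arcs, and $v_{\rm out}$ lies on $C$. □

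## 3 The Algorithm for the WVFS Problem

### 3.1 The Modified Greedy Algorithm

The *core* of a graph is what remains after vertices of degree 0 or 1 are deleted for as long as possible. It contains every cycle of the graph. Below, $d_i(v)$ is the degree of $v$ in $G_i$, taken to be 0 if $v$ is not in $G_i$.

**ALGORITHM MGA** [BG94]

```
Input:  An undirected graph G with vertex weights w.
Output: A vertex feedback set F.

G_1 ← core(G);  w_1 ← w;  i ← 1
While G_i is not empty do                          {Phase 1}
    1. Choose v_i in G_i minimizing w_i(v)/d_i(v),
       and let c_i be this minimum
    2. G_{i+1} ← core(G_i − v_i)
    3. w_{i+1} ← w_i − c_i (d_i − d_{i+1})
    4. i ← i + 1
t ← i − 1;  F ← {v_1, ..., v_t}
For i = t down to 1 do                             {Phase 2}
    If no cycle of G_i meets F in v_i alone,
        delete v_i from F
```

Step 3 says that every edge that disappears in round $i$ takes $c_i$ from the weight of each of its endpoints.

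**Theorem 2** *Let $G$ have vertex weights in $[0,\infty]$, and let $X$ be a vertex feedback set of finite weight. However ties are broken,* MGA *outputs a vertex feedback set $F$ with $w(F)\le 2w(X)$. The inequality is strict if $w(X)>0$.*

The proof uses Eq. 1 in strict form, which we establish as Theorem 4 in Section 3.2.

**Proof.** Each of $G_1,\dots,G_t$ contains a cycle, and hence a vertex of $X$. So all $c_i$ are finite and Step 3 is well defined.

Given a cycle $C$ of $G$, take the last $G_i$ that contains it. Then $v_i\in C$. If Phase 2 deletes $v_i$, then at that moment $C$ contains another vertex $v_j$ of $F$. As $v_j$ is in $G_i$, we have $j>i$, so $v_j$ has already been examined and kept. Thus $F$ is a vertex feedback set.

Every kept vertex $v_j$ has a witness cycle in $G_j$, and therefore in every $G_i$ that contains $v_j$. Applying Theorem 4 to $G_i$ and the parts of $F$ and $X$ in it gives

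$$d_i(F)<2\,d_i(X)\qquad(1\le i\le t). \tag{2}$$

We turn to the weights. If $w_i\ge0$, then $c_i\ge 0$ and $w_i\ge c_id_i$ by Step 1, so $w_{i+1}\ge c_id_{i+1}$ by Step 3. Hence all weights stay nonnegative, and $0\le c_1\le\dots\le c_t$. Step 3 also reduces the weight of $v_i$ to 0, where it remains, so $w_{t+1}(F)=0$. Summing Step 3 over all rounds, with $c_0=0$ and $d_{t+1}=0$, gives

$$w=w_{t+1}+\sum_{i=1}^t(c_i-c_{i-1})\,d_i .$$

Therefore, by Eq. 2,

$$w(F)=\sum_{i=1}^t(c_i-c_{i-1})\,d_i(F)\le 2\sum_{i=1}^t(c_i-c_{i-1})\,d_i(X)\le 2w(X).$$

The first inequality is strict unless all the coefficients vanish, and in that case $w(F)=0$. □

**Corollary 3** *Applied to $D_s$,* MGA *yields a loop cutset of $D$ of at most twice the minimum weight, and less than twice if the minimum is positive. Its number of instances is at most the square of the least possible number.*

**Proof.** Let $S^*$ be a minimum loop cutset. By Lemma 1 we may take $X=S^*_{\rm out}$ in Theorem 2. The output has finite weight, so it is $S_{\rm out}$ for some set $S$ of the same weight. By Lemma 1, $S$ is a loop cutset. □

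### 3.2 A Theorem about Degree Sums

**Theorem 4** *Let $G=(V,E)$ be a nonempty graph with all degrees at least 2, and let $X$ be a vertex feedback set. If every vertex of a set $F$ has a witness cycle, then $d(F)\le 2d(X)-2$.*

**Proof.** We partition $E$ into fewer than $d(X)$ paths, each of which contributes at most 2 to $d(F)$.

Begin by marking the vertices of $X$. An *ear* is a path of one or more unused edges whose ends are marked and whose inner vertices are not; the two ends may coincide. To *take* an ear is to use its edges and mark its inner vertices. Thus all edges at an unmarked vertex are still unused. We take ears in two stages.

1. While some $v\in F$ is unmarked, follow its witness cycle from $v$, in each direction, to the first marked vertex. Such a vertex exists because the cycle meets $X$. Take this ear. It meets $F$ only in $v$, so it contributes 2 to $d(F)$.

2. Now all of $F$ is marked. While some edge is unused, extend it in each direction until the end is marked. This is possible because the unmarked vertices have degree at least 2 and span no cycle. Take this ear. It can meet $F$ only in its ends, so it contributes at most 2 to $d(F)$.

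An ear has one more edge than it has inner vertices, and each vertex outside $X$ is an inner vertex of exactly one ear. So the number of ears is $|E|-|V\setminus X|$. This is less than $d(X)$, because at most $d(X)$ edges touch $X$ and the forest $G-X$ has fewer edges than vertices. (If $X=V$, use $|E|<2|E|=d(X)$ instead.) □

This completes the proof of Theorem 2.

## Remarks

*Tightness.* In $K_{2,k}$ with $k\ge2$, let $X$ be one vertex of the side of size 2, and let $F$ be all but one vertex of the other side. Then $d(F)=2k-2=2d(X)-2$. With weights equal to degrees, all ratios in Step 1 equal 1, and MGA may output this $F$. So the constant in Theorem 2 cannot be lowered.

*Omitting Phase 2.* It is stated without proof in [BG94] that Phase 1 alone achieves a factor of 4. The same ears prove this bound. Let $F'=\{v_1,\dots,v_t\}$, work in $G_i$, and replace the first stage by the following. For $j=t,\dots,i$, if $v_j$ is unmarked, extend an edge at $v_j$ to an ear inside $G_j$, and take it. Its only inner vertex in $F'$ is $v_j$, since the later ones are marked and the earlier ones lie outside $G_j$. Counting its ends as well, the ear contributes at most 4 to $d_i(F')$. Hence $d_i(F')<4d_i(X)$, and the summation in Theorem 2 gives $w(F')\le4w(X)$.
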